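# COMPLETE REPRESENTATIONS AND EXACT LIMITS FOR CONSTRAINT-BASED DENOISING UNDER POISSON AND POISSON–GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which denoisers can be trained from noisy images with an unbiased loss when photon noise has an unknown level. Under Poisson noise, the smooth ones are exactly the blind-spot maps plus sums of two-pixel terms, which settles a question left open in recent work. Under Poisson–Gaussian noise, three-pixel cross products replace the pairs. This second characterization needs no smoothness and covers every unbiased loss. We then compute the best large-image risk of both classes for bounded stationary ergodic priors. It improves on the blind-spot risk exactly when a conditional cumulant criterion holds, and for mixing priors it is approached by layers of linear cost.

## 1 INTRODUCTION

Raw data from cameras and microscopes are commonly modeled (Foi et al., 2008) as

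$$y=\gamma\,\mathcal P(x/\gamma)+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I),\tag{1}$$

where $x\in[0,\infty)^n$ is the clean image, $\gamma>0$ is the gain and $\sigma\ge0$ is the read noise. Constraint-based self-supervised methods look for estimators $f:\mathbb R^n\to\mathbb R^n$ such that

$$\mathbb E\langle f(y),\,y-x\rangle=0\tag{U}$$

for every image and every noise level. For these estimators, $\mathbb E\|f(y)-y\|^2=\mathbb E\|f(y)-x\|^2+\mathbb E\|y-x\|^2$. They can therefore be trained without knowing $x$, $\gamma$ or $\sigma$.

Blind-spot maps, whose $i$-th output ignores $y_i$, always satisfy (U), but they discard the observation of the pixel being estimated. Under purely Gaussian noise, (U) amounts to $\operatorname{div}f=0$, a much weaker constraint (Stein, 1981; Herbreteau & Meunier, 2026). Anonymous (2027) represent all divergence-free fields with $n$ potentials. For Poisson noise they arrive at the infinite system

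$$\forall y\in(0,\infty)^n,\quad\sum_{i=1}^n y_i\,\partial_i^kf_i(y)=0,\qquad k\ge1.\tag{E$_k$}$$

They construct some solutions and leave open whether all solutions have a simple description. Their construction does not account for read noise. To our knowledge, no estimator other than the blind-spot maps was known to satisfy (U) under the full model (1), and the best achievable risk was unknown under both models. Our contributions are:

1. Two representation theorems. The first solves (E$_k$). The second describes every estimator that admits an unbiased loss under (1), even when $\gamma$ and $\sigma$ are known to lie in arbitrarily short intervals.
2. A layer of linear cost that uses the central pixel and satisfies (U) exactly under (1).
3. An exact formula for the optimal risk on large images, a necessary and sufficient condition for improving on blind-spot denoising, and a form of signal reinjection that recovers the supervised risk.

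## 2 RELATED WORK

**Exact constraints.** Blind-spot estimators go back to cross-validation (Efron, 2004; Krull et al., 2019; Batson & Royer, 2019). Unbiased risk estimates for (1) are available when its parameters are known (Hudson, 1978; Luisier et al., 2010; Le Montagner et al., 2014). The closest work is Anonymous (2027), whose Proposition 2 already contains our two-pixel terms, restricted to the pairs $\{i,\pi(i)\}$ of a permutation $\pi$. What is new for Poisson noise is that these terms generate every solution once all pairs are allowed.

**Unknown noise levels.** UNSURE (Tachella et al., 2025) imposes constraints in expectation, and drops higher derivatives in the Poisson–Gaussian case. Monroy et al. (2026) learn a richer family of such constraints. Laine et al. (2019) and Khademi et al. (2020) fit noise parameters within an approximate likelihood, and Huang et al. (2021) rely on the similarity of neighboring pixels. None of these losses is unbiased for every image and noise level. See Tachella & Davies (2026) for a survey.

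**Tools.** The elimination step in Theorem 1 is the Vandermonde argument familiar from logarithmic vector fields (Saito, 1980). Lemma 2 is a multilinear instance of the exactness of the complex of Buchsbaum & Rim (1964), and we prove it directly. The space in Section 5.1 plays the role of a nuisance tangent space (Bickel et al., 1993). Enforcing a constraint through averages over pixels is reminiscent of the Onsager correction (Ma & Ping, 2017).

## 3 THEORY

We call a function *tame* if it is Borel and grows at most polynomially. An index $r$ lets us treat both noise models together:

- $r=1$ (Poisson, $\sigma=0$): $a(t)=t$;
- $r=2$ (Poisson–Gaussian): $a(t)=(1,t)^\top$.

For a tuple of pixels $S=(i_0,\dots,i_r)$, define $c_S(y)\in\mathbb R^n$ by

$$\forall v\in\mathbb R^n,\quad\langle c_S(y),v\rangle=\det\begin{pmatrix}v_{i_0}&\cdots&v_{i_r}\\a(y_{i_0})&\cdots&a(y_{i_r})\end{pmatrix}.\tag{2}$$

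In the canonical basis,

$$c_{(i,j)}=y_je_i-y_ie_j,\qquad c_{(i,j,k)}=(y_k-y_j)e_i+(y_i-y_k)e_j+(y_j-y_i)e_k.$$

The second vector is the cross product of $(1,1,1)$ and $(y_i,y_j,y_k)$. Let $\mathcal S_r$ be the vector space of maps

$$f(y)=b(y)+\sum_{S=(i_0<\dots<i_r)}h_S\Big(\sum_{i\in S}y_i,\ y_{-S}\Big)\,c_S(y),\tag{3}$$

where $b$ is a tame blind-spot map, the potentials $h_S$ are tame scalar functions, and $y_{-S}$ collects the coordinates outside $S$. Proofs are in Appendix B.

### 3.1 POISSON NOISE LEAVES ONLY PAIRS

**Theorem 1.** *Let $f\in C^\infty(\mathbb R^n,\mathbb R^n)$ with $n\ge2$. The following are equivalent.*

1. *$f$ satisfies (E$_k$) for all $k\ge1$.*
2. *$f$ satisfies (E$_k$) for $1\le k\le n$.*
3. *On $[0,\infty)^n$, $f$ has the form (3) with $r=1$, a smooth blind-spot map $b$ and smooth potentials.*

*If $f$ is tame, these conditions hold if and only if (U) holds for $\sigma=0$ and all $x$ and $\gamma$. If all its derivatives are also tame, $b$ and the potentials can be chosen tame.*

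### 3.2 POISSON–GAUSSIAN NOISE LEAVES ONLY TRIPLES

Pairs do not survive read noise. With the potential $h(s)=s$, a pair gives $\mathbb E\langle f,y-x\rangle=\sigma^2(x_j-x_i)$. A triple with the same potential gives the cyclic sum of $(x_k-x_j)(\gamma x_i+\sigma^2)$, which is zero. The next theorem shows that triples account for everything, even if the loss may be chosen freely.

**Theorem 2.** *Let $f$ be tame, and let $\mathcal U\subset(0,\infty)^{n+2}$ be any nonempty open set of parameters $(x,\gamma,\sigma)$. The following are equivalent.*

1. *Some tame statistic $D$ satisfies $\mathbb E D(y)=\mathbb E\langle f(y),x\rangle$ throughout $\mathcal U$.*
2. *$f$ agrees Lebesgue-almost everywhere with an element of $\mathcal S_2$.*
3. *(U) holds for all $x$ and all $\gamma,\sigma>0$.*

**Corollary 1.** *Let $\mathcal F$ be a family of tame estimators. Suppose that a loss $\ell(f,y)$, tame in $y$, satisfies*

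$$\mathbb E\,\ell(f,y)=\mathbb E\|f(y)-x\|^2+C(x,\gamma,\sigma)$$

*on $\mathcal U$ for all $f\in\mathcal F$. Then $\mathcal F\subset f^0+\mathcal S_2$, up to null sets, for any $f^0\in\mathcal F$.*

Thus no other architecture or loss can enlarge the class, except by a fixed offset. The representations cannot be shortened either.

**Proposition 1.** *For $r\in\{1,2\}$, removing any one tuple from (3) loses a smooth element of $\mathcal S_r$, even on $(0,\infty)^n$ and up to null sets. In Theorem 1, the first $n-1$ equations do not imply the $n$-th.*

**Remark.** Divergence-free fields need only $n$ potentials arranged along a cycle. In contrast, (3) needs all $\binom n2$ pairs or all $\binom n3$ triples. In particular, the Poisson family of Anonymous (2027) is incomplete for every $n\ge4$.

## 4 DETERMINANTAL ARCHITECTURE

Although (3) has many terms, factorized potentials can be summed cheaply. Let $J$ be a set of pixels hidden simultaneously, as in Batson & Royer (2019). From $y_{-J}$, a network computes tame complex features $g_p^0,\dots,g_p^r$ for each $p\in J$. Given $\xi\in\mathbb R$, set

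$$W_p^l=e^{\mathrm i\xi y_p}g_p^l,\qquad A^l=\frac1{|J|}\sum_{j\in J}a(y_j)W_j^l,\qquad f_p=\operatorname{Re}\det\begin{pmatrix}W_p^0&\cdots&W_p^r\\A^0&\cdots&A^r\end{pmatrix},\tag{4}$$

with $f_p=0$ outside $J$.

**Proposition 2.** *The layer (4) belongs to $\mathcal S_r$, and therefore satisfies (U).*

Once the features are available, the layer costs $O(|J|)$ operations and involves no differentiation. Layers can be added over frequencies and masks. We call a mask *periodic* if it is the part of a coset of $q\mathbb Z^d$ lying in the image, for some integer $q$.

## 5 APPLICATION TO SELF-SUPERVISED DENOISING

### 5.1 THE OPTIMAL RISK

Let $(x_i)_{i\in\mathbb Z^d}$ be a stationary ergodic field with values in $[0,M]$, and let $y$ be its noisy version at level $\theta=(\gamma,\sigma)$. Write $y_{-0}=(y_j)_{j\ne0}$ and

$$\hat x=\mathbb E[x_0\mid y],\qquad m=\mathbb E[x_0\mid y_{-0}].$$

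The supervised risk, the blind-spot risk and the noise power are

$$R_{\rm sup}=\mathbb E(\hat x-x_0)^2,\qquad R_{\rm bs}=\mathbb E(m-x_0)^2,\qquad\nu=\mathbb E(y_0-x_0)^2.$$

**Assumption 1.** *If $r=1$, $m$ is not almost surely zero. If $r=2$, $m$ is not almost surely constant.*

This holds as soon as two distinct pixels are correlated, since $\operatorname{Cov}(m,y_j)=\operatorname{Cov}(x_0,x_j)$ for $j\neq0$. When it fails, $\langle c_S(y),y-m\mathbf 1\rangle=0$ by (2), so the constant estimator $m$ is optimal in $\mathcal S_r$.

Define $\Phi(\xi)=\mathbb E[a(y_0)e^{\mathrm i\xi y_0}\mid y_{-0}]$. Call $\xi\in\mathbb R$ *regular* if the $r$ components of $\Phi(\xi)$ are linearly independent in complex $L^2$. Their Gram determinant is real-analytic in $\xi$, and it is nonzero at $0$ by Assumption 1. Hence all $\xi$ outside a discrete set are regular.

Let $L^2(y)$ be the space of real square-integrable functions of the whole field $y$. Let $\mathcal T$ be its closed subspace of those $\rho$ for which $\mathbb E[\rho\mid y_{-0}]=0$ and, at every regular $\xi$,

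$$\mathbb E[\rho\,e^{\mathrm i\xi y_0}\mid y_{-0}]=\lambda(\xi)^\top\Phi(\xi)\quad\text{for some deterministic }\lambda(\xi)\in\mathbb C^r.\tag{5}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal T$, and let $f_i^*$ be the translate of $y_0-\Pi y_0$ to site $i$. Estimators observe only the cube $\Lambda_L=\{1,\dots,L\}^d$, which has $n=L^d$ pixels. Vector norms are taken over $\Lambda_L$.

**Theorem 3.** *Under Assumption 1, set*

$$R(\theta)=R_{\rm sup}+\mathbb E(\Pi\hat x)^2.\tag{6}$$

1. *For every $L$ and every $f\in\mathcal S_r$,*
$$\tfrac1n\mathbb E\|f-x\|^2=R(\theta)+\tfrac1n\mathbb E\|f-f^*\|^2.$$
2. *As $L\to\infty$, $\inf_{f\in\mathcal S_r}\frac1n\mathbb E\|f-x\|^2\to R(\theta)$. If $x$ is mixing, this limit is approached to any accuracy by a blind-spot map plus layers (4) on periodic masks, with a number of layers independent of $L$.*
3. *Suppose that $\theta$ is drawn independently of $x$ from a compactly supported law $p_\theta$, that it is not revealed, and that Assumption 1 holds for almost every $\theta$. Then the infimum tends to $\int R(\theta)\,dp_\theta$.*

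### 5.2 COMPARISON WITH BLIND-SPOT AND SUPERVISED LEARNING

**Corollary 2.** *Under Assumption 1,*

$$\frac{\nu R_{\rm sup}}{\nu-R_{\rm sup}}\le R(\theta)\le R_{\rm bs}.$$

*Equality holds on the right if and only if every cumulant of the conditional law of $x_0$ given $y_{-0}$ is almost surely a linear ($r=1$) or affine ($r=2$) function of $m$.*

The left-hand side is the expression found by Tachella et al. (2025) for UNSURE under Gaussian noise. The criterion gives a strict gain whenever the conditional variance of a pixel is not determined by its predicted brightness, as one expects when edges and flat regions occur at the same brightness. The gain can range from none of the blind-spot gap to nearly all of it.

**Proposition 3.**

1. *For every $n$, every exchangeable prior on $[0,M]^n$ and every compactly supported law of $\theta$, a blind-spot map is optimal in $\mathcal S_r$.*
2. *For all $\epsilon,K>0$, there are a stationary ergodic prior and a noise level with $R(\theta)\le(1+\epsilon)R_{\rm sup}$ and $R_{\rm bs}\ge KR_{\rm sup}>0$.*

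The first statement separates photon noise sharply from Gaussian noise. Take independent pixels uniform on $\{0,1\}$. Every element of $\mathcal S_r$ has risk at least $1/4$ per pixel, however weak the noise. Under Gaussian noise, let $F$ be a smooth step equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Then $f_i=F(y_i)-\frac{y_i}{n-1}\sum_{j\ne i}F'(y_j)$ is divergence-free, and its risk tends to zero with $\sigma$.

### 5.3 SIGNAL REINJECTION

Herbreteau & Meunier (2026) and Anonymous (2027) improve their estimators by mixing in a scalar multiple of $y$. Corollary 1 allows any fixed offset $f^0$, and minimizing $\mathbb E\|f-y\|^2$ over $f^0+\mathcal S_r$ still minimizes the risk over that set. Offsets described by $r$ univariate curves are enough to close the remaining gap.

For $r=1$, let $w=1$. For $r=2$, let $w=(1,\tilde m)^\top$, where $\tilde m$ is a bounded function of finitely many coordinates of $y_{-0}$ that is correlated with $y_0$. Assumption 1 guarantees that one exists. Write $w_i$ for the translate of $w$, set to zero when it depends on pixels outside $\Lambda_L$.

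**Corollary 3.** *Under Assumption 1, for every $\epsilon>0$ there is a finite trigonometric sum $\chi:\mathbb R\to\mathbb R^r$ such that, with $f_i^0=\langle\chi(y_i),w_i\rangle$,*

$$\limsup_{L\to\infty}\ \inf_{f\in f^0+\mathcal S_r}\tfrac1n\mathbb E\|f-x\|^2\le R_{\rm sup}+\epsilon.$$

## 6 CONCLUSION

When the noise level is unknown, unbiased self-supervision extends blind-spot maps by pairs under Poisson noise and by triples under Poisson–Gaussian noise. Formula (6) gives the best risk of these classes. They gain nothing on exchangeable images, but they can remove almost the entire blind-spot gap when the uncertainty of a pixel varies with its context.

## A LIMITATIONS

The results concern population risks. We give no sample complexity and have not tested (4) experimentally. The lower bounds do not apply to methods that accept a biased loss or estimate the noise from assumptions on the image. The curves in Corollary 3 depend on the prior and the noise level, and we prove only that they exist.

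## B PROOFS

We use two consequences of (1). First, let $\sigma=0$ and $z=x/\gamma$. For tame $g:\mathbb R^n\to\mathbb R^n$, shifting the summation index gives Hudson's identity

$$\mathbb E\langle g(y),x\rangle=e^{-\langle\mathbf 1,z\rangle}\sum_{N\in\mathbb N^n}\frac{z^N}{N!}\sum_i\gamma N_i\,g_i(\gamma N-\gamma e_i).\tag{7}$$

Second, for any $\sigma$, one pixel has characteristic function $\varphi_x(\xi)=\exp\big(x(e^{\mathrm i\gamma\xi}-1)/\gamma-\sigma^2\xi^2/2\big)$. Differentiating gives

$$\mathbb E[ye^{\mathrm i\xi y}]=(xe^{\mathrm i\gamma\xi}+\mathrm i\sigma^2\xi)\,\varphi_x(\xi),\tag{8}$$

and hence

$$\mathbb E[(y-x)e^{\mathrm i\xi y}]=\mathrm i\sigma^2\xi e^{-\mathrm i\gamma\xi}\,\mathbb E[e^{\mathrm i\xi y}]+(1-e^{-\mathrm i\gamma\xi})\,\mathbb E[ye^{\mathrm i\xi y}].\tag{9}$$

The coefficients in (9) do not depend on $x$, and the first vanishes when $\sigma=0$.

**Lemma 1.** *Let $y,\rho$ be random vectors in $\mathbb R^n$, where $y$ has all moments and $\rho$ is square-integrable. Suppose that $\mathbb E[\rho_i\mid y_{-i}]=0$ for all $i$. Suppose also that for each $\xi$ in a dense set there is $\lambda(\xi)\in\mathbb C^r$ with*

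$$\mathbb E[\rho_ie^{\mathrm i\xi y_i}\mid y_{-i}]=\lambda(\xi)^\top\mathbb E[a(y_i)e^{\mathrm i\xi y_i}\mid y_{-i}]\quad\text{for all }i.$$

*Then $\mathbb E\langle\rho,f(y)\rangle=0$ for all $f\in\mathcal S_r$. In particular, every $f\in\mathcal S_r$ satisfies (U).*

*Proof.* The blind-spot part contributes zero. Fix $S$, and put $s=\sum_{i\in S}y_i$ and $Z=\langle\rho,c_S(y)\rangle$. Let $g$ be a bounded function of $y_{-S}$. For $i\in S$, the product $c_{S,i}(y)e^{\mathrm i\xi(s-y_i)}g$ does not depend on $y_i$. Therefore

$$\mathbb E[Ze^{\mathrm i\xi s}g]=\lambda(\xi)^\top\mathbb E\Big[e^{\mathrm i\xi s}g\sum_{i\in S}a(y_i)c_{S,i}(y)\Big]=0,$$

because each component of the inner sum is a determinant (2) with two equal rows. By continuity this holds for all $\xi$. Uniqueness of Fourier transforms gives $\mathbb E[Z\mid s,y_{-S}]=0$, so $\mathbb E[Zh_S]=0$. For the last claim, take $\rho=y-x$ and use (9). □

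**Proof of Theorem 1.**

(3 ⇒ 1) Blind-spot maps contribute nothing to (E$_k$). A pair contributes $y_iy_j(\partial_1^kh-\partial_1^kh)=0$. The implication (1 ⇒ 2) is immediate.

(2 ⇒ 3) Write $\Omega=[0,\infty)^n$. Suppose that $f$ satisfies the first $n$ equations and that $f_i=0$ on $\Omega$ for all $i>p$. We subtract terms of the form (3) so that $f_p$ vanishes too. Doing this for $p=n,\dots,1$ proves the claim.

In the interior of $\Omega$, set $\phi_i=f_i/\prod_{j\ne i}y_j$. Dividing (E$_k$) by $\prod_jy_j$ gives the constant-coefficient system

$$\sum_i\partial_i^k\phi_i=0,\qquad1\le k\le n.\tag{10}$$

Consider $Q(T)=T\prod_{j<p}(\partial_j-T)=\sum_{k=1}^pQ_kT^k$, whose coefficients $Q_k$ are constant-coefficient differential operators. Applying $Q_k$ to the $k$-th equation and summing gives $\sum_iQ(\partial_i)\phi_i=0$. We have $Q(\partial_i)=0$ for $i<p$, and $\phi_i=0$ for $i>p$. Thus

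$$\partial_p\prod_{j<p}(\partial_j-\partial_p)\,\phi_p=0.\tag{11}$$

Use the linear coordinates $(y_{-p},s)$, where $s=\langle\mathbf 1,y\rangle$. In these coordinates, $d_j=\partial_j-\partial_p$ is the partial derivative in $y_j$, and $\Omega$ is stable under decreasing $y_j$ to $0$. Define operators on $C^\infty(\mathbb R^n)$ by

$$K_jg=y_jd_jg-g,\qquad P_jg=y_j\,(d_jg)|_{y_j=0}.$$

Operators with different indices commute. Since $K_jg=y_j^2d_j(g/y_j)$, equation (11) and continuity show that $u=\partial_pf_p$ satisfies $\prod_{j<p}K_j\,u=0$ on $\Omega$.

If $K_jg=0$ on $\Omega$, then $g$ is proportional to $y_j$ along each $y_j$-segment of $\Omega$, so $(I-P_j)g=0$ on $\Omega$. Replacing the factors one at a time gives $\prod_{j<p}(I-P_j)u=0$ on $\Omega$. By telescoping, on $\Omega$,

$$u=\sum_{j<p}P_j\prod_{l<j}(I-P_l)u=\sum_{j<p}y_j\,\eta_j(y_p+y_j,\ y_{-\{p,j\}})$$

for smooth functions $\eta_j$.

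Let $h_j$ be the integral of $\eta_j$ from $0$ in its first argument, and put $\tilde f=f-\sum_{j<p}h_jc_{(p,j)}$. Then $\partial_p\tilde f_p=0$ on $\Omega$. Subtracting the blind-spot map $\tilde f_p(y-y_pe_p)e_p$ makes the $p$-th component vanish on $\Omega$. The components $i>p$ are unchanged, so the step is complete. Every operation used preserves the class of smooth functions whose derivatives of all orders are tame.

It remains to treat (U) for tame $f$. By (7) and uniqueness of power series, (U) holds for all $x$ and $\gamma$ if and only if

$$\sum_iy_i\big(f_i(y)-f_i(y-\gamma e_i)\big)=0\qquad\text{for all }\gamma>0\text{ and }y\in\gamma\mathbb N^n.\tag{12}$$

Terms with $y_i=0$ vanish, so (12) involves only values on $\Omega$. Each term of (3) satisfies it.

Conversely, assume (12) and let $y$ have positive rational coordinates. The left side of (12) is smooth in $\gamma$ and vanishes along a sequence $\gamma\downarrow0$. All its Taylor coefficients at $0$ therefore vanish. This is (E$_k$) at $y$ for every $k$, and continuity extends it to the open orthant. □

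**Lemma 2.** *For a finite index set $T$, let $\mathcal Z_T$ be the space of families $(v_i)_{i\in T}$ of multi-affine polynomials in $y_T$ such that $v_i$ does not involve $y_i$ and $\sum_iv_i=\sum_iy_iv_i=0$. Then $\mathcal Z_T$ is spanned by the fields $q\,c_S$, where $S\subset T$ is a triple and $q$ is a square-free monomial in $y_{T\setminus S}$.*

*Proof.* These fields belong to $\mathcal Z_T$. We use induction on $|T|$, the empty case being trivial. Let $v\in\mathcal Z_T$ and $p\in T$. For every $t$ we have $\sum_i(y_i-t)v_i=0$. Setting $y_j=t$ for all $j\ne p$ gives $v_p(t,\dots,t)=0$.

The coefficients of $v_p$ therefore sum to zero in each degree. So $v_p$ is a combination of differences of square-free monomials of equal degree. Exchanging one variable at a time writes each difference as a sum of terms $(y_k-y_j)q$, where $q$ involves none of $y_p,y_j,y_k$. Such a term is the $p$-th component of $q\,c_{(p,j,k)}$.

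After subtracting these fields we may assume $v_p=0$. Then $v=v'+y_pv''$ with $v',v''\in\mathcal Z_{T\setminus\{p\}}$, and the induction hypothesis applies. □

**Proof of Theorem 2.**

(2 ⇒ 3) follows from Lemma 1, since $y$ has a density. For (3 ⇒ 1), take $D(y)=\langle f(y),y\rangle$. We prove (1 ⇒ 2).

*Step 1: a functional equation.* Let $u(y,\tau)=\mathbb Ef(y+\sqrt\tau\varepsilon)$ and $v(y,\tau)=\mathbb ED(y+\sqrt\tau\varepsilon)$. These functions are real-analytic on $\mathbb R^n\times(0,\infty)$, tame in $y$, and annihilated by $\partial_\tau-\Delta/2$.

In the coordinates $(z,\gamma,\tau)=(x/\gamma,\gamma,\sigma^2)$, the set $\mathcal U$ contains an open box. Apply (7) to $u(\cdot,\tau)$ and compare coefficients of the entire power series in $z$. This gives

$$v(\gamma N,\tau)=\sum_i\gamma N_i\,u_i(\gamma N-\gamma e_i,\tau)\qquad(N\in\mathbb N^n)$$

for $(\gamma,\tau)$ in a rectangle. By analyticity it holds for all $\gamma,\tau>0$. Consequently, if $y$ has positive rational coordinates, then

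$$v(y,\tau)=\sum_iy_i\,u_i(y+te_i,\tau)\tag{13}$$

along a sequence $t\uparrow0$. Analyticity in $t$, followed by continuity and analyticity in $y$, extends (13) to all $t\in\mathbb R$ and $y\in\mathbb R^n$.

Applying $\partial_\tau-\Delta/2$ to (13) gives $\sum_i\partial_iu_i(y+te_i,\tau)=0$. The left side is the $t$-derivative of $\sum_iu_i(y+te_i,\tau)$. Together with (13), this shows that

$$\sum_ia(y_i)\,u_i(y+te_i,\tau)\ \text{ does not depend on }t.\tag{14}$$

*Step 2: reduction to blind-spot fields.* Define

$$B_i(y,s)=f_i\big(y+(s-\langle\mathbf 1,y\rangle)e_i\big),\qquad b(y)=\int_0^1B(y,s)\,ds,\qquad C=B-b.$$

These maps are tame, and their $i$-th components do not depend on $y_i$. Moreover,

$$f(y)=b(y)+C(y,\langle\mathbf 1,y\rangle).$$

Let $C^\tau$ be obtained in the same way from $u(\cdot,\tau)$. By (14), $\sum_ia(y_i)C_i^\tau=0$. As $\tau\downarrow0$, $u(\cdot,\tau)\to f$ in $L^1_{\rm loc}(\mathbb R^n)$, and hence $C^\tau\to C$ in $L^1_{\rm loc}(\mathbb R^{n+1})$. Therefore

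$$\sum_ia(y_i)\,C_i(y,s)=0\quad\text{for almost every }(y,s).\tag{15}$$

*Step 3: reduction to polynomials.* Let $G_j$ replace a tame function of $(y,s)$ by its least-squares affine fit in $y_j$ over $[0,1]$, the other variables being fixed. The $G_j$ are commuting projections that preserve tameness and almost-everywhere equality. For $T\subset\{1,\dots,n\}$, put

$$G_T=\prod_{j\in T}G_j\prod_{j\notin T}(I-G_j),\qquad C^T=G_TC,$$

so that $C=\sum_TC^T$.

The operator $G_i$ fixes both $C_i$ and $y_iC_i$. Hence $C_i^T=0$ for $i\notin T$, and $G_T(a(y_i)C_i)=a(y_i)C_i^T$ for every $i$. So $C^T$ satisfies (15). It is multi-affine in $y_T$, with coefficients tame in $(y_{-T},s)$, and it belongs to $\mathcal Z_T$ for almost every $(y_{-T},s)$.

Choose a basis of $\mathcal Z_T$ among the fields of Lemma 2. The coordinates of $C^T$ in this basis are fixed linear combinations of its coefficients, so they are tame. Summing over $T$, we obtain tame functions $H_S$ such that

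$$C(y,s)=\sum_SH_S(y_{-S},s)\,c_S(y)\quad\text{almost everywhere.}$$

The $i$-th component of this identity does not involve $y_i$, so it holds for almost every $(y_{-i},s)$. Since $y\mapsto(y_{-i},\langle\mathbf 1,y\rangle)$ is a linear isomorphism, we may substitute $s=\langle\mathbf 1,y\rangle$. Finally, $H_S(y_{-S},\langle\mathbf 1,y\rangle)$ is a tame function of $\sum_{i\in S}y_i$ and $y_{-S}$. This proves (3). □

**Proof of Corollary 1.** Apply Theorem 2 to $f-f^0$, with

$$2D=\|f\|^2-\|f^0\|^2-\ell(f,\cdot)+\ell(f^0,\cdot).\qquad\square$$

**Proof of Proposition 1.**

Fix $S$ and $i\in S$, and let $\mathcal D=\partial_i\prod_{l\notin S}(\partial_i-\partial_l)^2$, acting on distributions. It annihilates $b_i$. Any other tuple $S'$ containing $i$ contains some $l\notin S$. Since $\partial_i-\partial_l$ annihilates $h_{S'}$ and $c_{S',i}$ is affine, $\mathcal D$ annihilates $h_{S'}c_{S',i}$. On the other hand, with $s=\sum_{j\in S}y_j$,

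$$\mathcal D\big(\sin(s)\,c_{S,i}\big)=\pm\cos(s)\,c_{S,i}\ne0.$$

So $\sin(s)c_S$ cannot be represented without $S$.

For the second claim, take a nonzero $\psi\in C_c^\infty((0,\infty)^n)$ and the operator matrix $V=(\partial_i^k)_{1\le k,i\le n}$. Let $\phi_i$ be the $(n,i)$ cofactor of $V$ applied to $\psi$. Then (10) holds for $k<n$. For $k=n$ its left side is $(\det V)\psi$, which is nonzero by taking Fourier transforms. Set $f_i=\phi_i\prod_{j\ne i}y_j$. □

**Proof of Proposition 2.** By (2) and multilinearity of the determinant, the layer equals

$$\operatorname{Re}\ |J|^{-r}\sum_{S\in J^{r+1}}W_{i_0}^0\cdots W_{i_r}^r\,c_S(y).\tag{16}$$

Tuples with a repeated index have $c_S=0$. For the others, the coefficient is $\exp(\mathrm i\xi\sum_{i\in S}y_i)$ times a tame function of $y_{-S}$. □

For the remaining proofs, let $\mathcal B$ be the space of bounded complex Borel functions of finitely many coordinates of $y_{-0}$. It is dense among the square-integrable functions of $y_{-0}$. Let $\mathcal A\subset L^2(y)$ be the real span of the real elements of $\mathcal B$ and of the variables

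$$\operatorname{Re}(e^{\mathrm i\xi y_0}g),\qquad\xi\text{ regular},\quad g\in\mathcal B,\quad\mathbb E[\Phi(\xi)g]=0.\tag{17}$$

**Lemma 3.** $\mathcal A^\perp=\mathcal T$.

*Proof.* Orthogonality to the real elements of $\mathcal B$ means $\mathbb E[\rho\mid y_{-0}]=0$. Now fix a regular $\xi$. Since $g$ may be multiplied by $\mathrm i$, orthogonality to (17) means that the functional $g\mapsto\mathbb E[\rho e^{\mathrm i\xi y_0}g]$ vanishes on the kernel of $g\mapsto\mathbb E[\Phi(\xi)g]\in\mathbb C^r$. Equivalently, it equals $\lambda^\top\mathbb E[\Phi(\xi)g]$ on $\mathcal B$ for some $\lambda$. By density, this is (5). □

**Proof of Theorem 3.**

*Step 1: the risk identity.* Let $\delta=y_0-\hat x$. Conditioning on $(x,y_{-0})$ and using (9) shows that $\delta\in\mathcal T$. Since $\mathbb E[\hat xy_0]=\mathbb E[x_0y_0]=\mathbb Ex_0^2$, we have

$$\mathbb E[\hat x\delta]=R_{\rm sup},\qquad\mathbb E\delta^2=\nu-R_{\rm sup}.\tag{18}$$

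Hence $\rho=\Pi y_0=\Pi\hat x+\delta$ satisfies $\mathbb E\rho^2=R(\theta)+\nu$.

Let $\rho_i=y_i-f_i^*$ be the translates of $\rho$. Translating (5) to site $i$ and conditioning on $y_{\Lambda_L\setminus\{i\}}$ verifies the hypotheses of Lemma 1. Thus $\sum_i\mathbb E[\rho_if_i]=0$ for $f\in\mathcal S_r$. Also $\mathbb E[\rho_if_i^*]=0$, because $\Pi$ is an orthogonal projection. Therefore

$$\mathbb E\|f-y\|^2=n\,\mathbb E\rho^2+\mathbb E\|f-f^*\|^2.$$

By (U), the left side equals $\mathbb E\|f-x\|^2+n\nu$. This proves statement 1.

*Step 2: attainment.* By Lemma 3, $f_0^*$ lies in the closure of $\mathcal A$. It therefore suffices to find, for each $F\in\mathcal A$ with translates $F_p$, estimators $f^L\in\mathcal S_r$ such that

$$\frac1n\sum_{p\in\Lambda_L}\mathbb E(f_p^L-F_p)^2\to0.\tag{19}$$

By linearity, we only need to treat generators. For real $F\in\mathcal B$, use the blind-spot map $(F_p)$, set to zero near the boundary.

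Now let $F=\operatorname{Re}(e^{\mathrm i\xi y_0}g^0)$ be as in (17). Since $\xi$ is regular, $g\mapsto\mathbb E[\Phi(\xi)g]$ maps $\mathcal B$ onto $\mathbb C^r$. Choose $g^1,\dots,g^r\in\mathcal B$ that are mapped to the canonical basis. Let $W_i^l$ be the translates of $e^{\mathrm i\xi y_0}g^l$. Choose $K$ such that every $g^l$ depends only on sites within $\ell^\infty$-distance $K$ of the origin.

Call a site *interior* if its $K$-neighborhood lies in $\Lambda_L$. Define

$$f^L=\operatorname{Re}\ n^{-r}\sum_SW_{i_0}^0\cdots W_{i_r}^r\,c_S(y),$$

where the sum runs over ordered tuples of interior sites at pairwise distances greater than $K$. Each coefficient is $\exp(\mathrm i\xi\sum_{i\in S}y_i)$ times a bounded function of $y_{\Lambda_L\setminus S}$. Thus $f^L\in\mathcal S_r$.

For an interior site $p$, expanding (2) along its first row gives

$$f_p^L=\operatorname{Re}\sum_{l=0}^r(-1)^lW_p^l\ n^{-r}\sum_{S:\,i_l=p}\det\big(a(y_{i_k})W_{i_k}^k\big)_{k\ne l}.$$

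Let the other $r$ indices range freely over $\Lambda_L$. This adds $O(n^r/L)$ terms, each bounded in $L^2$. So, up to an error that is $O(1/L)$ in $L^2$ uniformly in $p$,

$$f_p^L=\operatorname{Re}\sum_{l=0}^r(-1)^lW_p^l\det(\bar A^k)_{k\ne l},\qquad\bar A^k=\frac1n\sum_{i\in\Lambda_L}a(y_i)W_i^k.\tag{20}$$

The field $y$ is ergodic, being a factor of the product of $x$ with an i.i.d. field. By the mean ergodic theorem, $\bar A^0\to0$ and $(\bar A^1,\dots,\bar A^r)\to I$ in every $L^t$ with $t<\infty$. The determinant in (20) thus tends in $L^2$ to $1$ for $l=0$ and to $0$ otherwise. The $W_p^l$ are bounded, and the non-interior sites form a vanishing fraction of $\Lambda_L$. This proves (19).

If $x$ is mixing, then so is $y$, and $y$ is ergodic under $(K+1)\mathbb Z^d$. Use one layer (4) on each coset of this lattice, with the translates of the $g^l$ as features, set to zero at non-interior sites. These features do not see their own mask. The averages $A^k$ have the same limits as $\bar A^k$, so (19) holds again. This proves statement 2.

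*Step 3: random noise levels.* Statement 1 gives the lower bound. For the upper bound, enumerate as $f^{(1)},f^{(2)},\dots$ the elements of $\mathcal S_r$, on cubes of all sizes, for which $b$ and the $h_S$ are polynomials with rational coefficients. Their risks per pixel $E_k(\theta)$ are polynomials in $\theta$.

Polynomials are dense in $L^2$ of any finite measure on a Euclidean space with an exponential moment. Apply this to the law of $y_{-i}$, and to the law of $(\sum_{i\in S}y_i,y_{-S})$ weighted by $\|c_S\|^2$. Statements 1 and 2 then give $\inf_kE_k(\theta)=R(\theta)$ for almost every $\theta$.

Fix $\epsilon>0$. By monotone convergence, there is $k_0$ such that

$$\int\min_{k\le k_0}E_k\,dp_\theta\le\int R\,dp_\theta+\epsilon.$$

Choose offsets $\epsilon_k\in[0,\epsilon]$ so that $E_k(\theta)+\epsilon_k$ has a unique minimizer $k(\theta)\le k_0$ for almost every $\theta$. This is possible because the law of each $E_k-E_l$ has at most countably many atoms.

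Reserve the pilot cube $\Lambda_{\lfloor\sqrt L\rfloor}$. For each $k\le k_0$, average the per-pixel value of $\|f^{(k)}(y)-y\|^2$ over all translates of its cube inside the pilot, and add $\epsilon_k$. Let $\hat k$ be the smallest minimizing index. Given $\theta$, these scores converge in probability to $E_k(\theta)+\nu+\epsilon_k$. Hence $\mathbb P(\hat k\ne k(\theta)\mid\theta)\to0$.

Tile all but a vanishing fraction of $\Lambda_L$ with disjoint translates of the cube of $f^{(k)}$ that avoid the pilot. Let $\tilde f^{(k)}$ apply $f^{(k)}$ on each tile and output zero elsewhere. Then $\tilde f^{(\hat k)}\in\mathcal S_r$, because $\hat k$ depends only on pixels that lie in no tile.

The per-pixel squared errors of the $\tilde f^{(k)}$ have second moments bounded uniformly in $L$ and $\theta$. By Cauchy–Schwarz, the risk of $\tilde f^{(\hat k)}$ given $\theta$ tends to $E_{k(\theta)}(\theta)$. By dominated convergence, its overall risk tends to a limit of at most $\int R\,dp_\theta+2\epsilon$. □

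**Proof of Corollary 2.**

Since $\nu>0$, (18) implies $\delta\ne0$. Projecting $\hat x$ onto $\delta\in\mathcal T$ gives $\mathbb E(\Pi\hat x)^2\ge R_{\rm sup}^2/(\nu-R_{\rm sup})$, which is the lower bound. Since $\Pi m=0$,

$$R(\theta)+\nu=\mathbb E\big(\Pi(y_0-m)\big)^2\le\mathbb E(y_0-m)^2=R_{\rm bs}+\nu,$$

with equality if and only if $y_0-m\in\mathcal T$.

Put $\varphi(\xi)=\mathbb E[\varphi_{x_0}(\xi)\mid y_{-0}]$. The last component of $\Phi(\xi)$ is $\mathbb E[y_0e^{\mathrm i\xi y_0}\mid y_{-0}]$. Equality therefore means that, for every regular $\xi$,

$$m\,\varphi(\xi)\ \text{ lies in the span of the components of }\Phi(\xi).\tag{21}$$

As $x_0$ is bounded, $|\varphi-1|\le1/2$ on a deterministic complex disc around $0$. On this disc $\Phi=\varphi\,a(\psi)$, where

$$\psi(\xi)=-\mathrm i\,\frac{\varphi'(\xi)}{\varphi(\xi)}=\sum_{k\ge1}\kappa_k\frac{(\mathrm i\xi)^{k-1}}{(k-1)!}$$

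and the $\kappa_k$ are the conditional cumulants of $y_0$ given $y_{-0}$. Let $\mathcal V$ be the $r$-dimensional span of the components of $a(m)$.

If (21) holds, then $m=\lambda(\xi)^\top a(\psi(\xi))$ for small real $\xi$. By Assumption 1, the last coefficient is nonzero. Hence $\psi(\xi)\in\mathcal V$, and so every $\kappa_k$ lies in $\mathcal V$.

Conversely, suppose that every $\kappa_k$ lies in $\mathcal V$. For small $\xi$, the $r+1$ variables formed by $m$ and the components of $a(\psi(\xi))$ lie in $\mathcal V$, so they are linearly dependent. The Gram determinant of $m\varphi(\xi)$ and the components of $\Phi(\xi)$ thus vanishes near $0$. It is real-analytic, so it vanishes on $\mathbb R$. At regular $\xi$ this gives (21).

Finally, the formula for $\varphi_x$ shows that $\kappa_k$ is the $k$-th conditional cumulant of $x_0$, plus a deterministic linear combination of the lower ones, plus $\sigma^2$ if $k=2$. The constant $\sigma^2$ lies in $\mathcal V$ in both models. By induction, all the $\kappa_k$ lie in $\mathcal V$ if and only if all conditional cumulants of $x_0$ do. □

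**Proof of Proposition 3.**

1. Let $b_i^*(y)=\mathbb E[y_i\mid y_{-i}]\in[0,M]$. The residual $y-b^*(y)$ is orthogonal to all blind-spot maps. Swapping two coordinates in $S$ preserves the law of $y$ and the value of $h_S$, and it commutes with $b^*$ almost surely. By (2), it changes the sign of $\langle c_S(y),y-b^*(y)\rangle$. The residual is therefore orthogonal to all of $\mathcal S_r$. So $b^*$ minimizes $\mathbb E\|f-y\|^2$, and by (U) it minimizes the risk.

2. Let $\mu$ be uniform on $\{0,M\}$, and fix levels $0<t_1<t_2\le M$. Let $\eta$ be the one-pixel posterior mean under $\mu$, and let $E_\mu$ be its risk. Since $0<E_\mu\le\gamma M+\sigma^2$, we can fix a noise level with $\operatorname{Var}(\mu)\ge KE_\mu$.

Take an odd $q\ge3$ and a uniform phase $U$ modulo $q$. Sites $i$ whose first coordinate satisfies $i_1+U\equiv0$ receive independent values from $\mu$. The other sites receive $t_1$ or $t_2$, according to the parity of the residue in $\{1,\dots,q-1\}$. This field is stationary and ergodic, and it satisfies Assumption 1.

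The phase is determined by $y_{-0}$, because only the random residue class has a limiting empirical variance above $\gamma\cdot\text{mean}+\sigma^2$. The events $O_0,O_1,O_2$ that the origin is random, of level $t_1$, or of level $t_2$ are thus functions of $y_{-0}$. They satisfy $\mathbb P(O_0)=1/q$ and $\mathbb P(O_1)=\mathbb P(O_2)\ge1/3$. Moreover,

$$\hat x=\eta(y_0)1_{O_0}+t_11_{O_1}+t_21_{O_2},\qquad R_{\rm sup}=E_\mu/q,\qquad R_{\rm bs}=\operatorname{Var}(\mu)/q.$$

Choose a real finite trigonometric sum $\tilde\eta$ whose mean squared distance from $\eta$, under the noisy law of $\mu$, is at most $\epsilon E_\mu/2$. By (8), the two vectors $\mathbb E[a(y_0)e^{\mathrm i\xi y_0}\mid O_k]$, $k=1,2$, span $\mathbb C^r$ for every $\xi$. So every $\xi$ is regular. For each frequency $\xi$ of $\tilde\eta$, there are constants $\alpha_1,\alpha_2=O(1/q)$ such that

$$\mathbb E\big[\Phi(\xi)(1_{O_0}-\alpha_11_{O_1}-\alpha_21_{O_2})\big]=0.$$

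By (5), it follows that $\tilde\eta(y_0)1_{O_0}+t_11_{O_1}+t_21_{O_2}$ becomes orthogonal to $\mathcal T$ after a correction of size $O(1/q)$ supported on $O_1\cup O_2$. Therefore

$$\mathbb E(\Pi\hat x)^2\le\frac{\epsilon E_\mu}{2q}+O(q^{-2}),$$

which is at most $\epsilon R_{\rm sup}$ for large $q$. □

**Proof of Corollary 3.**

Let $\rho\in L^2(y)$ be orthogonal to $\mathcal A$ and to $\langle\chi(y_0),w\rangle$ for every finite trigonometric sum $\chi$. Lemma 3 gives $\rho\in\mathcal T$. For regular $\xi$, (5) then yields

$$0=\mathbb E[\rho\,e^{\mathrm i\xi y_0}w^\top]=\lambda(\xi)^\top\,\mathbb E[\Phi(\xi)w^\top].$$

The determinant of the last matrix is analytic in $\xi$. At $0$ it equals $\mathbb Ey_0\ne0$ if $r=1$, and $\operatorname{Cov}(y_0,\tilde m)\ne0$ if $r=2$. Hence $\lambda(\xi)=0$ outside a discrete set. By continuity, $\mathbb E[\rho e^{\mathrm i\xi y_0}\mid y_{-0}]=0$ for all $\xi$, so $\rho=0$.

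The variables $\langle\chi(y_0),w\rangle+F$ with $F\in\mathcal A$ are therefore dense in $L^2(y)$. Choose one within $\sqrt\epsilon$ of $\hat x$. Its mean squared error as an estimate of $x_0$ is at most $R_{\rm sup}+\epsilon$. Applying (19) to $F$ completes the proof. □
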